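# Reweighting trajectory fragments: long times and escape events at polylogarithmic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Markov process can be sampled at an arbitrary time from short forward trajectory fragments whose number does not depend on that time. We assume a partition of state space into $n$ cells that satisfies a local Doeblin condition and a Harnack inequality for hitting times. For total variation error $\eta$, the cost is polynomial in $n$, the constants in these two conditions, and $\log(1/\eta)$. The same bound holds for the joint law of an escape time and escape point, when the absorbed process satisfies the conditions. We also prove that an exact sampler of escape times can need as many fragments as direct simulation, up to a constant. As an application, we sample piecewise deterministic Markov processes with linear flow and positive Lipschitz jump rates, on a torus of fixed dimension, at a cost polynomial in the inverse temperature and $\log(1/\eta)$.

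## 1. Introduction

The interesting events in a metastable process often occur on time scales that simulation cannot reach. Parallel Replica Dynamics (ParRep) [20] and its descendant ParSplice [15] attack this problem by computing short pieces of trajectory on many processors and joining them. They need neither reversibility nor a known stationary density. Their error also decays exponentially in the time spent on local equilibration [11].

Aristoff [2] identified the structure behind these methods. He showed that *trajectory fragments* of a general Markov process, suitably ordered, give escape events with the correct law and time integrals with the correct mean. Each fragment is used once. The total work is therefore at least the physical time simulated, and the speedup is at most the number of processors. This article asks whether that limit belongs to the problem or only to the method.

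Fragments can be reused by fitting a model to them, but then there is a coarse graining error and a statistical error. Markov renewal models make the first error exponentially small in a decorrelation time, which is useful when the coarse states are themselves metastable [1, 3]. Stratification [6] and properly weighted Markov state models [4] remove it in the limit of infinite data. The closest result on cost is due to Cheng and Weare [5]. For a class of finite chains, they show that temporal difference estimates of exponentially large mean escape times have polynomially bounded relative asymptotic variance. These methods estimate averages at the usual Monte Carlo rate. Exact samplers for unknown finite chains exist [16], but their running time is governed by hitting or cover times.

We prove three things.

- If state space is divided into finitely many cells satisfying Assumption 3.1, the state at any time can be sampled at a cost polynomial in the number of cells, the constants of the assumption, and $\log(1/\eta)$, where $\eta$ is the error. If the absorbed process satisfies the assumption, so can escape events (Theorems 5.2 and 5.3).
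- With $\eta=0$, no such speedup is possible in general for escape events (Theorem 4.1).
- The assumption holds, with polynomial constants, for the linear flow piecewise deterministic Markov processes (PDMPs) of [2], on a torus of fixed dimension and with positive Lipschitz rates (Theorem 6.1).

Our algorithm starts from one point and only runs the process forward. It is given no densities and no samples from any local equilibrium. To our knowledge, no earlier method of this kind has both a cost independent of the time scale and a polylogarithmic dependence on the error.

These are results about complexity. The polynomials have large degree, and we make no practical claim. We also need a finer partition than ParRep does.

Section 2 fixes notation and Section 3 states our assumption. Section 4 contains the lower bound, Section 5 the algorithm and main theorems, and Section 6 the application to PDMPs. The proofs are collected in Section 7.

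## 2. Notation

Let $X(t)$, $t=0,1,\dots$, be a Markov chain with kernel $P$ on a standard Borel space, started at $x_0$. For a continuous time process, $P$ is the transition kernel over a time $\Delta t$. All sets and functions are measurable. We write $\mu f=\int f\,d\mu$ and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

State space is partitioned into nonempty *cells* $C_1,\dots,C_n$, with $x_0\in C_1$. A *fragment* is one independent draw from $P(x,\cdot)$, where $x$ is $x_0$ or the endpoint of an earlier fragment. An algorithm may store points, read their cell indices, draw random numbers and do real arithmetic. Its *cost* is the number of fragments plus the number of these operations.

Sequences of matrices or vectors vanish at negative times unless defined otherwise, and $(u*b)_t=\sum_s u_{t-s}b_s$. The *renewal sequence* of matrices $k_1,k_2,\dots$ is defined by
$$u_0=\mathrm{Id},\qquad u_t=\sum_{r\ge1}k_ru_{t-r}\quad(t\ge1).$$
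Given an integer $m\ge3$, let $\chi_r(\gamma)$, $1\le r<m$, be the geometric law truncated at $m-1$. That is, $\chi_r(\gamma)=\gamma(1-\gamma)^{r-1}$ for $r<m-1$, and $\chi_{m-1}(\gamma)=(1-\gamma)^{m-2}$.

## 3. Cells

Write $i\to i'$ if $i=i'$ or if $P(x,C_{i'})>0$ for some $x\in C_i$. Let
$$\tau_j=\inf\{t\ge0:X(t)\in C_j\},\qquad f_j^m(x)=\mathbb E_x\big(e^{-\tau_j/m}\big).$$
Thus $f_j^m(x)$ is the probability of reaching $C_j$ before an independent exponential time of mean $m$. Note that
$$Pf_j^m\le e^{1/m}f_j^m,\quad\text{with equality outside }C_j.\tag{3.1}$$

**Assumption 3.1.** There are known constants $\kappa\in(0,1/2]$, $H\ge1$ and $a\ge0$ such that:

- **(A1)** For each $i$ there is a probability measure $\nu_i$ on $C_i$ with $P(x,\cdot)\ge\kappa\nu_i$ for all $x\in C_i$.
- **(A2)** If $i\to i'$, $x\in C_i$ and $y\in C_{i'}$, then $f_j^m(y)\le Hm^af_j^m(x)$ for all $j$ and all integers $m\ge1$.

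The measures $\nu_i$ need not be known. Condition (A2) says that a move within a cell, or to a neighboring cell, raises the chance of reaching any target by at most a polynomial factor. In particular, neighboring cells are easy to reach. The cells need not be metastable, and the sequence of visited cells need not be nearly Markov. Mixing and escape times can be exponentially large in $n$. Remark 7.7 shows that (A2) cannot be dropped.

**Remark 3.2.** Suppose that, for some $\ell\ge1$ and $H_0\ge1$,

- $P(y,\cdot)\le H_0P^\ell(x,\cdot)$ whenever $x$ and $y$ share a cell, and
- $P^\ell(x,C_{i'})\ge1/H_0$ whenever $x\in C_i$ and $i\to i'$.

By (3.1), the first condition makes $f_j^m$ constant on cells up to a factor $e^\ell H_0$. The second then gives (A2) with $a=0$ and $H=e^{2\ell}H_0^2$. Condition (A2) also allows kernels with singular parts, as needed for PDMPs.

## 4. Parallel replica dynamics and exactness

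Let $U$ be a set containing $x_0$, and let $T=\inf\{t:X(t)\notin U\}$. Following [2], call $(T,X(T))$ the *escape event*. When discussing escape events we use the *absorbed chain*. We adjoin a point $\partial$, set $P(x,\cdot)=\delta_\partial$ for $x\notin U$, and take the complement of $U$, including $\partial$, as the cell $C_n$. In continuous time, a point outside $U$ can record both the escape point and the instant of escape within the last fragment.

In [2], a parallel step is called *consistent* if its escape event has exactly the correct law and its contribution to time averages has exactly the correct mean. Our first result shows what exactness costs when only fragments are available.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. For each $n\ge1/c$ there are two absorbed chains $P$ and $P'$ with the same $n$ cells, both satisfying Assumption 3.1 with $\kappa=1/4$, $H=11$ and $a=0$. Let $0\le\eta\le c$. Suppose an algorithm, not told which chain it is simulating, samples $T$ with total variation error at most $\eta$ in both cases. Then under $P$ its mean number of fragments is at least*
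$$c\,\min\{\mathbb E(T),\ \log(1/\eta)\},$$
*and $\mathbb E(T)\ge c\,2^n$.*

So an exact sampler on $R$ processors cannot in general gain more than a constant times $R$. The theorem leaves room for a cost polylogarithmic in $1/\eta$, which we now attain.

## 5. Reweighted trajectory fragments

Fix $\eta\in(0,1)$ and put
$$L=\Big\lceil c_0\Big(\frac n\kappa\log(2H)+H+\log\frac1\eta\Big)\Big\rceil .$$
Here $c_0$, and $c_1,c_2,c_3$ below, are large integers depending only on $a$. We write $L^{O(1)}$ for a quantity bounded by a power of $L$ whose exponent depends only on $a$.

Suppose for now that we have a *representative* $x_j\in C_j$ of each cell, with $x_1=x_0$. Section 7.4 shows how to find these. Let $\Pi f(x)=f(x_j)$ for $x\in C_j$, and define the *restarted chain* by
$$Q_\gamma=(1-\gamma)P+\gamma\,\Pi P.$$
Before each step it moves to the representative of its cell with probability $\gamma$. Decomposing at the last restart gives, for $t\ge m$,
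$$Q_\gamma^t(x_0,\cdot)=\sum_{r=1}^m\sum_j\gamma(1-\gamma)^{r-1}Q_\gamma^{t-r}(x_0,C_j)\,P^r(x_j,\cdot)+(1-\gamma)^mQ_\gamma^{t-m}P^m(x_0,\cdot).\tag{5.1}$$

The restarts form a Markov renewal process that can be fitted from short trajectories. The fit is biased by the restarts and by the finite sample size. We remove both biases by extrapolation, in a way that keeps all weights nonnegative.

The data come from the weighted ensemble method of Huber and Kim [8].

> **Algorithm 5.1 (An ensemble from $x_i$).** Set $\mu_0=\delta_{x_i}$. For $r=0,\dots,m-1$:
>
> 1. For each cell $C$ with $\mu_r(C)>0$, draw $R$ independent points from $\mu_r(\cdot\,|\,C)$ and run one fragment from each.
> 2. Give each of these endpoints weight $\mu_r(C)/R$. Let $\mu_{r+1}$ be the resulting probability measure.

The parameters are
$$D=3L^2,\qquad \gamma_\ell=\ell^2L^{-c_1},\qquad N_\ell=\lceil D^6/\ell^2\rceil\qquad(1\le\ell\le D),$$
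$$\gamma_*=\gamma_1/L,\quad m=L^3/\gamma_*,\quad R=L^{c_2},\quad t_{\min}=L^{c_3},\quad t_{\max}=\lceil e^L\rceil.$$
Let $\sigma_1,\dots,\sigma_D$ be the Lagrange weights for extrapolating to $0$ from the nodes $1/N_1,\dots,1/N_D$. For a polynomial $\Psi(\gamma)$, let $\mathcal T\Psi$ be the value at $\gamma=0$ of its Taylor polynomial of degree $L$ about $\gamma_*$.

> **Algorithm 5.2 (Reweighting).**
>
> 1. Run $N_1$ independent ensembles from each $x_i$. Let $A_r^N(i,j)$ be the average of $\mu_r(C_j)$ over the first $N$ of them.
> 2. Let $u^{\gamma,N}$ be the renewal sequence of $\chi_r(\gamma)A_r^N$, $1\le r<m$.
> 3. Let $\hat Q_{j,t}$ be the polynomial of degree less than $D$ with
> $$\hat Q_{j,t}(\gamma_\ell)=\frac1{\gamma_\ell}\sum_{\ell'=1}^D\sigma_{\ell'}\,u_t^{\gamma_\ell,N_{\ell'}}(1,j),\qquad1\le\ell\le D.$$
> 4. Run one more independent ensemble $(\mu_r^j)$ from each $x_j$. For $t_{\min}\le t\le t_{\max}$, set
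> $$w_{j,r}(t)=e^{-5L}+\mathcal T\big[\gamma(1-\gamma)^{r-1}\hat Q_{j,t-r}(\gamma)\big],\qquad\pi_t=\sum_{r=1}^m\sum_jw_{j,r}(t)\,\mu_r^j.$$
> 5. For $t<t_{\min}$, set $\pi_t=\delta_{X(t)}$, using one direct trajectory.

The algorithm uses $L^{O(1)}$ fragments, and the same fragments serve for all $t$. A renewal sequence can be read off from powers of a companion matrix. So any one weight $w_{j,r}(t)$, or its sum over an interval of $t$, costs $L^{O(1)}$ operations by repeated squaring.

**Proposition 5.1.** *Let Assumption 3.1 hold. For all $t\le t_{\max}$ and $|f|\le1$,*
$$|\mathbb E(\pi_tf)-P^tf(x_0)|\le e^{-4L}.\tag{5.2}$$
*Always $|w_{j,r}(t)|\le L^{O(1)}$. On an event $\mathcal G$ of probability at least $1-e^{-L^4}$, all the weights satisfy*
$$0\le w_{j,r}(t)\le2p(r)\,P^{t-r}(x_0,C_j)+2e^{-5L},\tag{5.3}$$
*where $p$ is a probability distribution on the positive integers.*

A single $\pi_t$ is only a rough approximation of the law of $X(t)$. Its mean is exponentially accurate, however, and it is nonnegative with high probability. Rejection sampling then gives our main results.

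**Theorem 5.2.** *Let Assumption 3.1 hold. Then $P^\infty(x_0,\cdot)=\lim_tP^t(x_0,\cdot)$ exists. For every $t\in\{0,1,\dots,\infty\}$, an algorithm of cost $L^{O(1)}$ returns a point whose law is within total variation distance $\eta$ of $P^t(x_0,\cdot)$.*

**Theorem 5.3.** *Let Assumption 3.1 hold for the absorbed chain, and let $T$ be finite almost surely. An algorithm of cost $L^{O(1)}$ returns a pair $(T_{par},X_{par})$ whose law is within total variation distance $\eta$ of that of $(T,X(T))$. Given a function $|g|\le1$ that it can evaluate, it also returns $g_{par}$ with*
$$\Big|\mathbb E(g_{par})-\mathbb E\Big(\sum_{t=0}^{T-1}g(X(t))\Big)\Big|\le\eta.$$

By conditioning, $x_0$ may be random. When it has the quasistationary law, Theorem 5.3 gives both consistency properties of [2] up to error $\eta$. The ensembles can be computed in parallel. No step depends on the order in which fragments finish, so the wall-clock bias described in [2] does not arise.

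## 6. PDMPs

Let $d_i\in\mathbb R^d$, $i\in\mathcal I$, be finitely many velocities whose convex hull has $0$ in its interior. Let $Z(t)$ be the PDMP on $(\mathbb R^d/\mathbb Z^d)\times\mathcal I$ with generator
$$f\mapsto d_i\cdot\nabla f(x,i)+\sum_{j\ne i}\lambda_j(x,i)\big(f(x,j)-f(x,i)\big).$$

**Theorem 6.1.** *Let $\beta\ge2$ be an integer. Suppose that for all $j\neq i$ the rate $\lambda_j(\cdot,i)$ is $\beta$-Lipschitz with values in $[1/\beta,\beta]$. Take as cells the products of $\mathcal I$ with the cubes of a grid of mesh $1/\beta$. There are constants $A$ and $c$, depending only on the velocities, such that with $\Delta t=A/\beta$ Assumption 3.1 holds with*
$$n=\beta^d,\qquad\kappa=\beta^{-c},\qquad H=\beta^c,\qquad a=d.$$
*Hence $Z(t)$ at any multiple of $\Delta t$, and the stationary law of $Z$, can be sampled with error $\eta$ at a cost polynomial in $\beta$ and $\log(1/\eta)$.*

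Other times need one more, shorter, piece of trajectory. The theorem covers the Zig-Zag process for a smooth potential, with uniform velocity refreshment at a fixed rate. There $\beta$ is proportional to the inverse temperature, and several wells make the mixing time exponential in $\beta$. It also covers rates for which the stationary law is unknown. We verify Assumption 3.1 only for the PDMP itself, not for its absorbed versions.

## 7. Proofs

The constants $c_1,c_2,c_3$ are chosen in that order, and $c_0$ last. We may therefore take $L$ as large as we like in terms of any exponent $O(1)$. Note that $L\ge\max\{n,1/\kappa,H\}$ and $e^{-L}\le\eta$. Put $\varepsilon=e^{-L^2}$.

### 7.1. Stability of renewal sequences

In this subsection $m\ge3$ is any integer, and $I$ is an index set with $|I|\le m$.

A *renewal kernel* is a family of nonnegative $I\times I$ matrices $k_r$, $1\le r<m$, whose sum is stochastic. We also require, for each $i$, that either $k_1(i,i)\ge1/m$ or the $i$th column of every $k_r$ vanishes. A *perturbation* is a family of complex matrices $\xi_r$, $1\le r\le m$, whose sum has zero row sums.

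Let $u$ be the renewal sequence of a renewal kernel $k$. Then $u_t(i,j)$ is the probability that the Markov renewal process started at $i$ has a renewal at time $t$ with mark $j$. In particular,
$$\sum_ju_t(i,j)\le1,\qquad k_r\le u_r,\qquad u_s(x,i)\,u_t(i,j)\le u_{s+t}(x,j).\tag{7.1}$$
Fix an integer $1\le\Lambda\le m$, put $\rho=e^{-\Lambda}$, and define
$$h(i,j)=\max\Big\{\rho^2,\ \sup_{s\ge0}e^{-s/m}u_s(i,j)\Big\},\qquad F(\xi)=\sum_{0\le q<3\Lambda}(u*\xi)^{*q}*u.$$
Each $F_t(\xi)$ is a polynomial in $\xi$ of degree less than $3\Lambda$.

Entrywise perturbation bounds for stationary laws appear in [14, 19]. We need a bound at fixed times and to all orders.

**Proposition 7.1.** *There is an absolute constant $C\ge2$ with the following property. Let $\xi$ be a perturbation with $|\xi_r(i,j)|\le\delta h(i,j)$, where $\delta\le m^{-C}$. For $m^C\le t\le1/(2\rho)$, the following hold entrywise.*

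*(i) $|F_t(\xi)-u_t|\le m^C\delta\,(u_t+\rho)$.*

*(ii) If $k+\xi$ is a renewal kernel, its renewal sequence $\tilde u$ satisfies $|\tilde u_t-F_t(\xi)|\le\rho$.*

The proof uses three lemmas. The *companion matrix* of $k$ is the stochastic matrix of size $m|I|$ with first block row $(k_1,\dots,k_{m-1},0)$ and identity blocks just below the diagonal.

**Lemma 7.2.** *Every eigenvalue $z$ of the companion matrix satisfies $|1-z|\le4m^4(1-|z|)$.*

*Proof.* Assume $z\ne0$ and put $\sigma=1-|z|\ge0$. There is a vector $v\ne0$ with $v=\sum_rz^{-r}k_rv$. Among indices whose column is nonzero in some $k_r$, choose $i$ with $|v_i|$ maximal. Then $v_i\neq0$. With $p=k_1(i,i)\ge1/m$, the $i$th equation gives $|z-p|\le(1-p)|z|^{-m}$. Also,
$$|z-p|^2=p|1-z|^2+(1-p)^2-(1-p)(1-|z|^2).$$
If $\sigma\le1/(4m)$, then $|z|^{-2m}\le1+4m\sigma$, and hence $|1-z|^2\le6m^2\sigma$. For larger $\sigma$ this bound is trivial. Therefore
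$$1-\operatorname{Re}z=\tfrac12\big(|1-z|^2+1-|z|^2\big)\le4m^2\sigma.$$
By the theorem of Dmitriev and Dynkin [7, 10], every eigenvalue of a stochastic matrix of size $N\ge3$ satisfies $|\operatorname{Im}z|\le\cot(\pi/N)(1-\operatorname{Re}z)$. Here $N\le m^2$, so $|1-z|\le m^2(1-\operatorname{Re}z)$. ∎

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|/\rho)$, so that $\psi'(x)=1/(\rho+|x|)$. For a real sequence $b$, define
$$\operatorname{var}(b)=\sum_{0\le t\le1/\rho}|\psi(b_t)-\psi(b_{t-1})|.$$

**Lemma 7.3.** *Let $M$ be an $N\times N$ matrix with entries in $[-1,1]$ and eigenvalues in $\Sigma=\{z:|1-z|\le K(1-|z|)\}$, where $K\ge1$. If $b_t$ is a fixed entry of $M^t$, then $\operatorname{var}(b)\le(2NK\Lambda)^{C'}$ for an absolute constant $C'$.*

*Proof.* The set $\Sigma$ is convex and lies in the closed unit disc. On the boundary of its $\rho$-neighborhood, Cramer's rule bounds the entries of $(z-M)^{-1}$ by $(3N/\rho)^N$. By Cauchy's formula, $b_t=\int z^t\,\zeta(dz)$ for a complex measure $\zeta$ on this curve of total mass at most $e^Y$, where
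$$Y=1+N\log(3N/\rho)\ge\Lambda+2.$$
For $t\le2/\rho$ we get $|b_t|\le e^{Y+2}$. So $|\psi|\le3Y$ within distance $1$ of these values.

Consider $t\in[s,2s]$, where $s$ is an integer with $12KY\le s\le1/\rho$. The points with $|z|\le1-3Y/s$ contribute at most $e^{-2Y}\le\rho^2/2$ to $b_t$. The other points satisfy
$$|1-z|\le\rho+K(3Y/s+\rho)\le5KY/s\le1/2,$$
so $|t\log z|\le20KY$. For these, truncating the series of $\exp(t\log z)$ at degree $\lceil200KY\rceil$ gives an error below $e^{-3Y}$. Thus on $[s,2s]$, the sequence $b_t$ is within $\rho^2$ of a real polynomial in $t$ of that degree.

The polynomial has $O(KY)$ intervals of monotonicity, and $\psi$ is $(1/\rho)$-Lipschitz. So the block $[s,2s]$ contributes at most $O(KY^2)+2s\rho=O(KY^2)$ to $\operatorname{var}(b)$. There are $O(\Lambda)$ dyadic blocks. The first $O(KY)$ terms also contribute $O(KY^2)$. ∎

Fix a target $l\in I$. For $t\in\mathbb Z$, define the envelope
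$$v_t(i)=\max\Big\{\rho,\ \sup_se^{-|s-t|/m}u_s(i,l)\Big\}\le1.$$
By this definition and (7.1),
$$v_{t\pm s}\le e^{s/m}v_t,\qquad u_s(x,i)\,v_t(i)\le v_{s+t}(x)\qquad(s\ge0).\tag{7.2}$$
For a sequence $\varphi$ of vectors, let
$$\|\varphi\|=\max_{x\in I,\ 0\le t\le1/\rho}\frac{(u*|\varphi|)_t(x)}{v_t(x)}.$$
The next lemma is the main estimate. Its proof is a discrete form of Tanaka's formula for local time, applied at a moving level.

**Lemma 7.4.** *Let $\varphi$ be real and $b=u*\varphi$. Suppose each coordinate of $b$ has $\operatorname{var}\le V$, where $V\ge1$. If $\xi$ is a perturbation with $|\xi_r|\le h$, then*
$$\|\xi*b\|\le14m^{11}V(1+\|\varphi\|).$$

*Proof.* Put $B=1+\|\varphi\|$, so that $\rho+|b_s|\le Bv_s$ for $s\le1/\rho$. Fix $x\in I$ and $t\le1/\rho$. Define
$$\Omega_s^q=\sum_{s-q<s'\le s}\sum_i|\psi(b_{s'}(i))-\psi(b_{s'-1}(i))|,\qquad G_s(i)=\sum_{r,j}k_r(i,j)\,|b_{s-r}(j)-b_s(i)|.$$
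Then $\sum_{s\le t}\Omega_s^q\le qmV$.

*Step 1: a bound on $G$.* Let $\Phi(y,c)=|y-c|-|c|$. It is convex and $1$-Lipschitz in $y$, and $|\Phi(y,c)|\le|y|$. Its derivative in $c$ has modulus $2$ when $c$ is between $0$ and $y$, and vanishes otherwise. Hence
$$|\Phi(y,c)-\Phi(y,c')|\le2(\rho+|y|)\,|\psi(c)-\psi(c')|.\tag{7.3}$$

Fix $i$, and put $c_s=b_s(i)$ and $W_s(j)=\Phi(b_s(j),c_s)$. Since $b=k*b+\varphi$,
$$\sum_{r,j'}k_r(j,j')\,\Phi(b_{s-r}(j'),c_s)\ \ge\ W_s(j)-|\varphi_s(j)|+\mathbf 1_{j=i}\,G_s(i).$$
For $j\ne i$ this is Jensen's inequality. For $j=i$ the left side equals $W_s(i)+G_s(i)$.

By (7.3), replacing $c_s$ with $c_{s-r}$ changes the left side by at most
$$2B\,\Omega_s^m\sum_{r,j'}k_r(j,j')v_{s-r}(j')\le2m^2B\,\Omega_s^m\,v_s(j),$$
where we used (7.1) and (7.2). Thus for $0\le s\le t$,
$$\mathbf 1_{j=i}\,G_s(i)\le(k*W-W)_s(j)+|\varphi_s(j)|+2m^2B\,\Omega_s^m\,v_s(j).$$
Multiply by $u_{t-s}(x,j)$ and sum over $j$ and $0\le s\le t$. Using $u*(k*W-W)=-W$ and (7.2), we get
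$$\sum_su_{t-s}(x,i)\,G_s(i)\le|b_t(x)|+\|\varphi\|v_t(x)+2m^5BVv_t(x).$$
Summing over $i$ gives $\|G\|\le4m^6BV$.

*Step 2: from $G$ to $\xi$.* Because the row sums vanish,
$$|(\xi*b)_s(i)|\le\sum_{r\le m}\sum_jh(i,j)\,|b_{s-r}(j)-b_s(i)|.$$
It suffices to show, for each of the at most $m^3$ triples $(i,j,r)$, that
$$S:=\sum_{s=0}^tu_{t-s}(x,i)\,h(i,j)\,|b_{s-r}(j)-b_s(i)|\le14m^8BVv_t(x).$$
If $h(i,j)=\rho^2$, then $S\le4B\rho\le4Bv_t(x)$. Otherwise $h(i,j)=e^{-q/m}u_q(i,j)$ for some $q\le2\Lambda m\le2m^2$. In that case, split the difference in $S$ at $b_{s-q}(j)$.

The triangle inequality along a path of the renewal process gives
$$u_q(i,j)\,|b_{s-q}(j)-b_s(i)|\le\sum_{0\le p<q}(u_pG_{s-p})(i).$$
By (7.1), this part contributes at most $q\,(u*G)_t(x)\le8m^8BVv_t(x)$ to $S$.

For the other part, the formula for $\psi'$ and (7.2) give
$$|b_{s-r}(j)-b_{s-q}(j)|\le B\,e^{1+q/m}\,v_{s-q}(j)\,\Omega_s^{\max(r,q)}.$$
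Since $u_{t-s}(x,i)u_q(i,j)v_{s-q}(j)\le v_t(x)$, it contributes at most $6m^3BVv_t(x)$. ∎

*Proof of Proposition 7.1.* Let $b^0$ be the $l$th column of $u$, or of the renewal sequence of another renewal kernel. Let $\varphi^0=b^0-k*b^0$, so that $b^0=u*\varphi^0$. Given real perturbations $\xi^1,\xi^2,\dots$ bounded by $h$, define $b^q=u*\xi^q*b^{q-1}$ for $1\le q\le3\Lambda$.

We have $b^q=k*b^q+\xi^q*b^{q-1}$. So each coordinate of $b_t^q$ is an entry of $M^t$, where $M$ is block triangular with companion matrices on its diagonal. This $M$ has size at most $4m^3$ and entries in $[-1,1]$. By Lemmas 7.2 and 7.3, each coordinate has $\operatorname{var}$ bounded by an absolute power of $m$. Lemma 7.4 and induction give
$$|b_t^q|\le K^q\,(1+\|\varphi^0\|)\,v_t\qquad(t\le1/\rho),\tag{7.4}$$
where $K$ is an absolute power of $m$. Take $C$ so large that $K\delta\le1/4$.

For (ii), iterating $\tilde u=u+u*\xi*\tilde u$ gives $\tilde u-F(\xi)=(u*\xi)^{*3\Lambda}*\tilde u$. Take $b^0$ from $\tilde u$. Then $|\varphi^0|\le1$, so $\|\varphi^0\|\le2\rho^{-2}$. By (7.4), the remainder is at most $3\cdot4^{-3\Lambda}\rho^{-2}\le\rho$.

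For (i), take $b^0$ from $u$, so that $\|\varphi^0\|\le1$. Splitting $\xi$ into real and imaginary parts gives
$$|F_t(\xi)-u_t|(x,l)\le2\sum_{q\ge1}(2K\delta)^qv_t(x)\le8K\delta\,v_t(x).$$
It remains to show that $v_t(x)=\max\{\rho,u_t(x,l)\}$ in the stated range of $t$. We suppress $x$ and $l$ in the estimates.

Differentiating the generating function $(\mathrm{Id}-\sum_r k_rz^r)^{-1}$ of $u$ shows that
$$su_s-(s-1)u_{s-1}=(u*\xi'*u)_s,\qquad\xi'_r=rk_r-(r-1)k_{r-1}.$$
Here $\xi'$ is a perturbation bounded by $3mh$. By (7.4) and (7.2),
$$s\,|u_s-u_{s-1}|\le9mKv_s\qquad(1\le s\le1/\rho).\tag{7.5}$$

Suppose $v_t>\max\{\rho,u_t\}$. Then $v_t=e^{-|s-t|/m}u_s$ for some $s\ne t$ with $|s-t|\le m^2$, and $v_s=u_s$ by (7.2). The neighbor $s'$ of $s$ in the direction of $t$ has $u_{s'}\le e^{-1/m}u_s$. So (7.5) gives
$$\frac{u_s}{2m}\le|u_s-u_{s'}|\le\frac{27mKu_s}{t-m^2}.$$
This is impossible for $t\ge m^C$ if $C$ is large. ∎

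### 7.2. The restarted chain

**Proposition 7.5.** *There is an integer $c$, depending only on $a$, such that with $\Gamma=L^{-c}$ the following hold for all $x$ and all $1/\Gamma\le t\le t_{\max}$.*

*(i) For $0\le\gamma\le\Gamma$ and all $j$,*
$$|Q_\gamma^t(x,C_j)-P^t(x,C_j)|\le(\gamma/\Gamma)\,P^t(x,C_j)+3L\varepsilon^2.$$

*(ii) If $|f|\le1$, there is a polynomial $\Psi$ of degree at most $L^7$ with $|Q_\gamma^tf(x)-\Psi(\gamma)|\le\varepsilon$ on $[0,\Gamma]$, and with $|\Psi|\le L^6$ on the complex disc $|\gamma|\le\Gamma$.*

*Proof.* In this proof only, take $m=L^4$ and $\Lambda=2L^2$, so that $\rho=\varepsilon^2$. Write $f_j=f_j^m$.

We use Nummelin's splitting [13]. By (A1), there is a Markov kernel $S$ with $P(y,\cdot)=\kappa\nu_i+(1-\kappa)S(y,\cdot)$ for $y\in C_i$. Since $\Pi$ preserves cells,
$$Q_\gamma(y,\cdot)=\kappa\nu_i+(1-\kappa)S_\gamma(y,\cdot),\qquad S_\gamma=\big(\mathrm{Id}+\gamma(\Pi-\mathrm{Id})\big)S.$$
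Call a step drawn from the term $\kappa\nu_i$ a renewal with mark $i$. Add an index $0$ with $\nu_0=\delta_x$ and $C_0=\emptyset$, and define
$$k_r^\gamma(i,j)=\chi_r(\kappa)\,\nu_iS_\gamma^{r-1}(C_j).$$
For $\gamma\in[0,1]$ this is a renewal kernel. Let $u^\gamma$ be its renewal sequence. Truncating the geometric gaps affects the renewals up to time $t_{\max}+1$ with probability at most $(t_{\max}+1)(1-\kappa)^{m-1}\le\varepsilon^4$. Hence
$$|u^\gamma_{s+1}(i,j)-\kappa\,\nu_iQ_\gamma^s(C_j)|\le\varepsilon^4\qquad(0\le s\le t_{\max}).\tag{7.6}$$

We apply Proposition 7.1 to $k=k^0$ and $\xi^\gamma=k^\gamma-k^0$. The latter is a perturbation for every complex $\gamma$, and its column $0$ vanishes.

Let $j\ge1$. For the norm $\sup|g|/f_j$, the operator $(1-\kappa)S\le P$ has norm at most $e^{1/m}$ by (3.1). The operator $\Pi-\mathrm{Id}$ has norm at most $2Hm^a$ by (A2). Also $\mathbf 1_{C_j}\le f_j$ and $\chi_r(\kappa)\le(1-\kappa)^{r-1}$. Expanding $S_\gamma^{r-1}$ therefore gives, for $|\gamma|\le1/(2Hm^{a+1})$,
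$$|\xi_r^\gamma(i,j)|\le e\big((1+2Hm^a|\gamma|)^m-1\big)\,\nu_if_j\le L^{O(1)}|\gamma|\,\nu_if_j.$$
Moreover,
$$\nu_if_j\le\sum_{s\ge0}e^{-s/m}\nu_iP^s(C_j)\le L^{O(1)}h(i,j).\tag{7.7}$$
To see this, use (7.6) for $s\le4L^2m$. The other terms sum to at most $2m\varepsilon^4\le2m\,h(i,j)$.

So $|\xi^\gamma_r|\le\delta h$ with $\delta=L^{O(1)}|\gamma|$. Choose $\Gamma=L^{-c}\le1/(2Hm^{a+1})$ so that $m^C\delta\le|\gamma|/\Gamma$ and $1/\Gamma\ge2m^C$. Then (i) follows from both parts of Proposition 7.1 and (7.6).

For (ii), define
$$\Psi(\gamma)=\sum_{0\le s<m}\sum_{j\ge1}F_{t-s}(\xi^\gamma)(0,j)\,(1-\kappa)^s\,\nu_jS_\gamma^sf.$$
Decompose $Q_\gamma^tf(x)$ at the last renewal. The probability of no renewal in the last $m$ steps is $(1-\kappa)^m$. So the error on $[0,\Gamma]$ is at most $mn(\varepsilon^2+\varepsilon^4)+(1-\kappa)^m\le\varepsilon$. On the disc, $|F_{t-s}|\le3$ and $|\nu_jS_\gamma^sf|\le(1+2\Gamma)^m\le3$, so $|\Psi|\le9mn\le L^6$. The degree is at most $3\Lambda m\le L^7$. ∎

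From now on $c_1=c+8$, so that $\gamma_1=\Gamma L^{-8}$ and $\gamma_D=9\Gamma L^{-4}$. The parameter $m$ is again that of Section 5, and $f_j=f_j^m$.

### 7.3. The weights

**Lemma 7.6.** *An ensemble from $x_i$ has $\mathbb E(\mu_r)=P^r(x_i,\cdot)$. Given an exponent $b$, one can choose $c_2$ so that the following event $\mathcal G$ has probability at least $1-e^{-L^4}$: for all $i$, all $j$ and all $r\le m$, every ensemble from $x_i$ in Algorithm 5.2 satisfies*
$$|\mu_r(C_j)-P^r(x_i,C_j)|\le L^{-b}f_j(x_i),\qquad\mu_r(C_j)\le8f_j(x_i).$$

*Proof.* Given the past, $\mu_{r+1}g$ is a sum of independent terms and has mean $\mu_rPg$. This proves the first claim.

Suppose $0\le g\le3f_j$. By (A2), a term coming from the cell $C$ lies between $0$ and $3Hm^aR^{-1}\mu_r(C)\inf_Cf_j$. The squares of these ranges sum to at most $9H^2m^{2a}(\mu_rf_j)^2/R$. By Hoeffding's inequality,
$$|\mu_{r+1}g-\mu_rPg|\le\alpha\,\mu_rf_j$$
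except with probability $2\exp\big(-2\alpha^2R/(9H^2m^{2a})\big)$.

Take $\alpha=L^{-b}/(8m)$. Apply the bound to $g=f_j$ and to $g=P^s\mathbf 1_{C_j}$, $s<m$, as (3.1) permits. There are $L^{O(1)}$ such events in all, so a large $c_2$ gives the stated probability.

The choice $g=f_j$ gives $\mu_rf_j\le(e^{1/m}+1/m)^mf_j(x_i)\le8f_j(x_i)$, which implies the second inequality. The first follows from
$$\mu_r(C_j)-P^r(x_i,C_j)=\sum_{q<r}(\mu_{q+1}-\mu_qP)P^{r-1-q}\mathbf 1_{C_j}.\qquad∎$$

*Proof of Proposition 5.1.*

*Step 1: the nodes.* Spacing nodes so that extrapolation weights stay small is a known device; see [9, 17]. The Lagrange weight at $0$ of the node $\ell^2$, among $1,4,\dots,D^2$, has modulus
$$\prod_{\ell'\ne\ell}\frac{\ell'^2}{|\ell'^2-\ell^2|}=\frac{2(D!)^2}{(D-\ell)!\,(D+\ell)!}\le2.$$
Since $\ell^2-D^{-2}\le D^6/N_\ell\le\ell^2$, it follows that $|\sigma_\ell|\le2(1-D^{-2})^{-D}\le3$.

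On the disc $|\gamma|\le\gamma_1$, the Lagrange polynomials of the nodes $\gamma_\ell$ are bounded by $2\prod_\ell(1+\ell^{-2})\le8$. So every polynomial $\Psi$ of degree less than $D$ satisfies
$$\max_{|\gamma|\le\gamma_1}|\Psi(\gamma)|\le8D\max_\ell|\Psi(\gamma_\ell)|.\tag{7.8}$$

*Step 2: one restart rate.* Fix $\gamma=\gamma_\ell$. We apply Proposition 7.1 with $\Lambda=L^2$, so that $\rho=\varepsilon$, to
$$k_r(i,j)=\chi_r(\gamma)P^r(x_i,C_j).$$
This is a renewal kernel because $\gamma\kappa\ge2/m$. Its renewals are the restarts of $Q_\gamma$, with truncated gaps. As in (7.6),
$$|u_s(i,j)-\gamma Q_\gamma^s(x_i,C_j)|\le\varepsilon^2\qquad(1\le s\le t_{\max}).\tag{7.9}$$

For all $s\le t_{\max}$ we have $P^s(x_i,C_j)\le2Q_\gamma^s(x_i,C_j)+6L\varepsilon^2$. For $s\ge1/\Gamma$ this follows from Proposition 7.5(i), and for smaller $s$ from $Q_\gamma^s\ge(1-\gamma)^sP^s$. Arguing as in (7.7), we get $f_j(x_i)\le L^{O(1)}h(i,j)$.

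Let $\xi_r^N=\chi_r(\gamma)A_r^N-k_r$. Choose $b$ in Lemma 7.6 so large that, on $\mathcal G$, the family $k+\xi^N$ is a renewal kernel and $|\xi^N_r|\le m^{-C}L^{-6}h$. Choose $c_3$ so that $t_{\min}\ge2m^C$.

For the rest of Steps 2 and 3, let $m^C\le s\le t_{\max}$, and note that $m^C\ge1/\Gamma$. On $\mathcal G$, Proposition 7.1 gives
$$|u_s^{\gamma,N}-F_s(\xi^N)|\le\varepsilon,\qquad|u_s^{\gamma,N}-u_s|\le L^{-6}u_s+2\varepsilon.\tag{7.10}$$
Recall that $\sum\sigma_\ell=1$ and $\sum|\sigma_\ell|\le9L^2$. By (7.9), (7.10) and Proposition 7.5(i), on $\mathcal G$,
$$|\hat Q_{j,s}(\gamma_\ell)-P^s(x_0,C_j)|\le20L^{-4}P^s(x_0,C_j)+L^{O(1)}\varepsilon.$$
Then (7.8) gives, on $\mathcal G$,
$$|\hat Q_{j,s}(\gamma)-P^s(x_0,C_j)|\le\tfrac1{10}\big(P^s(x_0,C_j)+\sqrt\varepsilon\big)\qquad(|\gamma|\le\gamma_1).\tag{7.11}$$

*Step 3: the bias from the sample size.* This step is the generalized jackknife [18]. The perturbation $\xi^N$ is an average of $N$ independent, identically distributed, centered arrays. So a monomial of degree $q\ge1$ in $\xi^N$ has a mean that is a polynomial in $1/N$, of degree at most $q$ and with no constant term. Since $F_s$ has degree less than $D$,
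$$\sum_{\ell'}\sigma_{\ell'}\,\mathbb E\big(F_s(\xi^{N_{\ell'}})\big)=F_s(0)=u_s.$$

Off $\mathcal G$ we still have $0\le u^{\gamma,N}_s\le1$ and $|F_s(\xi^N)|\le\sum_{q<D}(2s+2)^q\le e^{4L^3}$. Together with (7.9) and (7.10), this gives
$$|\mathbb E(\hat Q_{j,s}(\gamma))-Q_\gamma^s(x_0,C_j)|\le L^{O(1)}\varepsilon\tag{7.12}$$
at each node $\gamma_\ell$.

Now truncate the polynomial of Proposition 7.5(ii) below degree $D$. By Cauchy's estimates, the result is within $2\varepsilon$ of $Q_\gamma^s(x_0,C_j)$ on $[0,\Gamma/2]$. So by (7.8), the bound (7.12) holds on all of $[0,\gamma_1]$.

*Step 4: the bias from the restarts.* We may assume $t\ge t_{\min}$. Let $|f|\le1$, and let $\Psi$ be the polynomial of Proposition 7.5(ii) for $Q_\gamma^tf(x_0)$. Define
$$\Theta(\gamma)=\sum_{r=1}^m\sum_j\gamma(1-\gamma)^{r-1}\,\mathbb E\big(\hat Q_{j,t-r}(\gamma)\big)\,P^rf(x_j).$$
The last ensembles are independent of the weights, so $|\mathbb E(\pi_tf)-\mathcal T\Theta|\le mne^{-5L}$.

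By (5.1) and (7.12), $|\Theta-\Psi|\le L^{O(1)}\varepsilon$ on $[\gamma_*,2\gamma_*]$. Both polynomials have degree at most $B=L^{O(1)}$. By Markov's inequality for polynomials, each differentiation multiplies the maximum on this interval by at most $2B^2/\gamma_*$. Hence
$$|\mathcal T\Theta-\mathcal T\Psi|\le(2B^2)^LL^{O(1)}\varepsilon\le e^{-6L}.$$

Substitute $\gamma=\gamma_*(1-\theta)$. Then $\mathcal T$ sums the coefficients of $\theta^0,\dots,\theta^L$, and the disc $|\theta|\le L/2$ maps into $|\gamma|\le\gamma_1$. By Cauchy's estimates,
$$|\mathcal T\Psi-\Psi(0)|\le L^6\sum_{q>L}(2/L)^q\le e^{-6L}.$$
Finally, $|\Psi(0)-P^tf(x_0)|\le\varepsilon$. This proves (5.2).

*Step 5: positivity.* Write $\hat Q_{j,t-r}(\gamma_*(1-\theta))=\sum_q\alpha_q\theta^q$. The factor $\gamma=\gamma_*(1-\theta)$ makes the sum defining $\mathcal T$ telescope, so
$$w_{j,r}(t)-e^{-5L}=\sum_{q=0}^Lp_{L-q}(r)\,\alpha_q,\qquad p_q(r)=\binom{r-1}q\gamma_*^{q+1}(1-\gamma_*)^{r-1-q}.\tag{7.13}$$
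Each $p_q$ is a negative binomial law in $r$. By (7.8), we always have $|\hat Q_{j,t-r}|\le24D^2/\gamma_1$ on the disc $|\gamma|\le\gamma_1$. Hence $|w_{j,r}(t)|\le L^{O(1)}$.

Put $A=P^{t-r}(x_0,C_j)$ and $A'=(A+\sqrt\varepsilon)/10$. On $\mathcal G$, (7.11) gives $|\alpha_0-A|\le A'$, and $|\alpha_q|\le(2/L)^qA'$ for $q\ge1$.

If $r\gamma_*\ge5$, then for $1\le q\le L$,
$$\frac{p_{q-1}(r)}{p_q(r)}\le\frac q{(r-q)\gamma_*}\le\frac L4.$$
So the sum in (7.13) is within $2A'p_L(r)$ of $Ap_L(r)$.

If $r\gamma_*<5$, then $p_q(r)\le5^q/q!$. The sum then has modulus at most $2(2/L)^Le^{5L/2}\le e^{-5L}$.

In both cases (5.3) holds with $p=p_L$. ∎

### 7.4. The main theorems

We begin with three observations used in both proofs.

*Finding representatives.* Discard the cells that cannot be reached from $C_1$ by arrows, since the chain never enters them. If $i\to j$, then (A2) gives $f_j^1\ge1/H$ on $C_i$. Hence $\mathbb P_x(\tau_j\le L)\ge1/(2L)$ for $x\in C_i$.

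Starting with $x_0$, run $L^4$ trajectories of length $L$ from each representative. Keep the first point seen in each new cell as its representative. All cells are found except with probability $n^2e^{-L^3/2}\le\varepsilon$. If a later fragment enters a cell with no representative, the algorithm stops with an arbitrary output and $g_{par}=0$.

*Times beyond $t_{\max}$.* If $j$ can be reached from $i$ by arrows, then $f_j^1\ge H^{-n}$ on $C_i$. With $s=\lceil n\log(2H)\rceil$, this gives $\mathbb P_x(\tau_j\le s)\ge H^{-n}/2$. By (A1) and the choice of $L$,
$$P^{s+1}(x,\cdot)\ge\tfrac12H^{-n}\kappa^{s+1}\nu_j\ge e^{-L/2}\nu_j\qquad(x\in C_i),$$
and $s+1\le L$. So the chain enters a closed communicating class of cells at a geometric rate, and Doeblin's condition holds on each such class. Therefore $P^\infty(x_0,\cdot)$ exists, and its distance from $P^t(x_0,\cdot)$ is at most $2(1-e^{-L/2})^{\lfloor t/(2L)\rfloor}$. In particular,
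$$\sum_{t\ge t_{\max}}d_{TV}\big(P^t(x_0,\cdot),P^\infty(x_0,\cdot)\big)\le\varepsilon.\tag{7.14}$$

*Rejection sampling.* Let $\pi$ be a random signed measure of total variation at most $e^{2L}$. Suppose that on $\mathcal G$ it is nonnegative with mass at most $M=L^{O(1)}$. Suppose also that a probability measure $\pi_*$ satisfies $|\mathbb E(\pi f)-\pi_*f|\le e^{-2L}$ for all $|f|\le1$.

Generate independent copies of $\pi$, at most $\lceil4ML\rceil$ of them. Accept each with probability equal to its mass divided by $M$. Draw the output from the first accepted copy, normalized. If any of this is undefined, the output is arbitrary.

Except with probability $\lceil4ML\rceil e^{-L^4}$, this agrees with the same procedure applied to $\pi\mathbf 1_{\mathcal G}$. That procedure accepts nothing with probability at most $e^{-2L}$. Otherwise its output has law proportional to $\mathbb E(\pi\mathbf 1_{\mathcal G})$. So the output is within $O(e^{-2L})$ of $\pi_*$ in total variation. Passing from unbiased bounded estimates to samples in this way is familiar from Bernoulli factories [12].

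*Proof of Theorem 5.2.* By (7.14), we may replace $t$ with $\min\{t,t_{\max}\}$. By (5.3), $\pi_t$ has mass at most $3$ on $\mathcal G$. Apply rejection sampling to $\pi_t$, using (5.2). The total error is $O(e^{-2L})$, which is less than $\eta$. ∎

*Proof of Theorem 5.3.* Let $E=C_n\setminus\{\partial\}$. For $A\subseteq E$,
$$\mathbb P(T=t,\ X(T)\in A)=P^t(x_0,A).$$
Define $\pi(\{t\}\times A)=\pi_t(A)$ for $t\le t_{\max}$ and $A\subseteq E$. Here $P^\infty(x_0,\cdot)=\delta_\partial$. By (5.2) and (7.14), the mean of $\pi$ is within $(t_{\max}+1)e^{-4L}+\varepsilon\le e^{-2L}$ of the law of the escape event.

We bound the mass of $\pi$ on $\mathcal G$. The direct trajectory contributes at most $1$, and the ensemble from $x_n$ contributes nothing. For $j\ne n$, Lemma 7.6 gives $\mu_r^j(E)\le8f_n(x_j)$. By (A2),
$$\sum_{s\ge0}\sum_{j\ne n}P^s(x_0,C_j)f_n(x_j)\le Hm^a\,\mathbb E\Big(\sum_{s<T}e^{-(T-s)/m}\Big)\le Hm^{a+1}.$$
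So by (5.3), the mass is at most $M=16Hm^{a+1}+2$, and rejection sampling applies.

To draw from $\pi$ at cost $L^{O(1)}$, first choose a stored point, using the weights summed over $t$. Then choose $t$ by bisection.

Finally, let $g_{par}=\sum_{t\le t_{\max}}\pi_t(g\mathbf 1_U)$, computed from the first run of Algorithm 5.2. If all representatives were found, its bias is at most $e^{-2L}$, by (5.2) and (7.14). In any case $|g_{par}|$ and $\mathbb E(T)$ are at most $e^{2L}$. So failure to find a representative adds at most $2\varepsilon e^{2L}$ to the bias. ∎

### 7.5. The lower bound and PDMPs

*Proof of Theorem 4.1.* Let $U=\{1,\dots,n-1\}$, with singleton cells, escape point $n$, and $x_0=1$. Under $P$ the chain moves up, moves down or stays with probabilities $\frac14,\frac12,\frac14$. Under $P'$ the probabilities are $\frac12,\frac14,\frac14$. A down move from $1$ is replaced by staying. Condition (A1) is clear, and (3.1) gives (A2) with $H=4e\le11$.

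Let $t=2^{n-3}$. Under $P$, induction on $s$ gives $\mathbb P(X(s)=k)\le2^{1-k}$. Hence $\mathbb P(T\le t)\le1/4$, and $\mathbb E(T)\ge3t/4$. The mean time to pass from $k$ to $k+1$ is $4(2^k-1)$, so $\mathbb E(T)\le2^{n+2}$.

Under $P'$, each step from $U$ multiplies the mean of $2^{-X/2}$ by at most $0.96$. Hence $\mathbb P'(T>t)\le2^{n/2}(0.96)^t$.

Let $N$ be the number of fragments used, and let $T_{par}$ be the output. Each outcome of a fragment is at most twice as likely under $P$ as under $P'$. Therefore, for every $s\ge0$,
$$\mathbb P(T_{par}>t,\ N\le s)\le2^s\,\mathbb P'(T_{par}>t)\le2^s\zeta,\qquad\zeta=\eta+2^{n/2}(0.96)^t.$$
Take $s=\log_2(1/(4\zeta))$. Then $\mathbb P(N>s)\ge\frac34-\eta-\frac14\ge\frac14$. For large $n$ and small $\eta$, $s$ is at least a constant times $\min\{2^n,\log(1/\eta)\}$. ∎

*Proof of Theorem 6.1.* Constants depend only on the velocities and may change from line to line.

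*A minorization.* Fix $A,b>0$ such that the closed ball of radius $b/A$ about $0$ lies in the interior of the convex hull of the velocities. We claim that for all $x,i,j$,
$$\mathbb P_{(x,i)}\big(Z(A/\beta)\in dx'\times\{j\}\big)\ge\beta^{-c}\,dx'\quad\text{on }\{|x'-x|\le b/\beta\},\tag{7.15}$$
where $c$ also depends on $A$ and $b$.

Fix a list of $q+1$ indices that begins with $i$, ends with $j$, contains every index, and has no immediate repeats. On the event that $Z$ follows this list, its jump times have density at least $\beta^{-q}e^{-|\mathcal I|A}$ on a simplex of volume $(A/\beta)^q/q!$. Under the uniform law on that simplex, the displacement is $A/\beta$ times a random convex combination of the velocities. This combination has a density that is positive and continuous in the interior of the hull. This proves (7.15).

Choose $A$ for $b=2\sqrt d$. Then (A1) holds, with $\nu_i$ uniform on the cell. Also, from within distance $1/\beta$ of a cube, the chain enters that cube in one step with probability at least $\beta^{-c}$.

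*Condition (A2).* Fix a target cell and $m$. Write $\tau$ for the hitting time and $f$ for the function in (A2). The target can be reached through at most $d\beta$ adjacent cubes, so $f\ge e^{-c\beta^2}$ everywhere. Choose $s=\lceil c'm\beta^2\rceil$ with $e^{-s/m}\le\frac14\inf f$.

The number of jumps up to time $s\Delta t$ is dominated by a Poisson variable of mean $|\mathcal I|As$. So it exceeds $c''s$ with probability at most $e^{-s}$. For every starting state $y$, the paths with $\tau\le s$ and at most $c''s$ jumps therefore contribute at least half of $f(y)$.

Shift the starting position by $\zeta$, and keep the velocity history of such a path. The density of that history is multiplied by at least
$$(1-\beta^2|\zeta|)^{c''s}\,e^{-|\mathcal I|As|\zeta|}.$$
This is at least $1/2$ when $|\zeta|\le r_0=1/(c\beta^2s)$, with $c$ large. At step $\tau$ the shifted path is within $1/\beta$ of the target cube. Hence $f(y+\zeta)\ge\beta^{-c}f(y)$.

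Now let $x$ and $y$ be states as in (A2). Their positions differ by at most $c/\beta$. Apply (7.15) at time $\ell\Delta t$, for a large constant integer $\ell$. With (3.1), this gives
$$f(x)\ge e^{-\ell}P^\ell f(x)\ge\beta^{-c}r_0^d\,f(y)\ge\beta^{-c}m^{-d}f(y),$$
which is (A2).

All cells communicate, so $P$ has a unique stationary law, and it is the stationary law of $Z$. Theorem 5.2 completes the proof. ∎

### 7.6. Supplementary results

**Remark 7.7.** Theorem 5.3 fails if (A2) is replaced by the condition that $P(x,C_{i'})\ge1/64$ whenever $x\in C_i$ and $i\to i'$.

*Example.* Let the cells be $\{k\}\times\{0,1\}$, with escape at $k=n$ and $x_0=(1,0)$. Define $P$ as follows, reading $k-1$ as $1$ when $k=1$.

- From $(k,0)$, go to $(k+1,0)$ with probability $1/64$, go to $(k-1,0)$ with probability $1/2$, and otherwise stay.
- From $(k,1)$, go to $(k+1,1)$, $(k,0)$ or $(k-1,0)$ with probabilities $\frac12,\frac14,\frac14$.

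Let $P'$ agree with $P$, except that from $(1,0)$ a mass $2^{-n}$ is moved from staying to going to $(1,1)$. Both absorbed chains satisfy (A1) with $\kappa=1/4$, and the stated condition.

Under $P$, we have $\mathbb P(T\le t)\le32^{1-n}t$, as in the proof of Theorem 4.1. Under $P'$, each visit to $x_0$ leads directly to escape with probability at least $4^{-n}$. The time to return to $x_0$ or escape has bounded mean, so $\mathbb E'(T)=O(4^n)$. The total variation distance between the two laws of $T$ therefore tends to $1$.

An algorithm using at most $2^n/10$ fragments can be coupled so that it sees the same data under both chains with probability at least $0.9$. For large $n$, it cannot have error below $1/4$ for both. ∎
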